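# Point-wise Convergence of the Peaceman-Rachford Splitting Method Is Undecidable for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun, Yuan, Zhang, and Zhao proved that the Peaceman-Rachford (PR) splitting method converges ergodically on convex problems with a KKT point and strongly convex subproblems. In this paper, we show that no algorithm can recognize the cases in which averaging is unnecessary. We construct a single rational problem, the minimization of the square of one linear form over a polyhedral cone, for which it is undecidable whether the PR splitting method converges point-wise from a given integer starting point. The method is run in exact arithmetic with penalty parameter one. Boundedness of the relaxed iterates and convergence of their averages are also undecidable. For point-wise convergence, the result is sharp in two respects. Under the hypotheses of the ergodic theorem, divergence can be certified in finite time for all rational semialgebraic problems, and convergence is decidable for rational linear programs. For linear programs, we prove that the question is still PSPACE-hard.

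## 1 Introduction

Let $\mathbb X$, $\mathbb Y$, and $\mathbb Z$ be real coordinate spaces with the standard inner product, and put $\mathbb W=\mathbb Y\times\mathbb Z\times\mathbb X$. We study the Peaceman-Rachford (PR) splitting method for the convex optimization problem (COP)

$$\min_{y\in\mathbb Y,\,z\in\mathbb Z}\ \{f_1(y)+f_2(z)\mid B_1y+B_2z=c\}.\tag{1}$$

Here $f_1,f_2$ are proper closed convex functions, $B_1,B_2$ are linear operators into $\mathbb X$, and $c\in\mathbb X$. The Karush-Kuhn-Tucker (KKT) system is

$$-B_1^*x\in\partial f_1(y),\qquad -B_2^*x\in\partial f_2(z),\qquad B_1y+B_2z=c.\tag{2}$$

For $\sigma>0$, let

$$L_\sigma(y,z;x)=f_1(y)+f_2(z)+\langle x,B_1y+B_2z-c\rangle+\tfrac\sigma2\|B_1y+B_2z-c\|^2 .$$

We use the preconditioned alternating direction method of multipliers (pADMM) of [28], in the form studied by Chen et al. [8].

> **Algorithm 1** (pADMM for COP (1))
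>
> Input: $\sigma>0$, $\rho\in(0,2]$, self-adjoint $\mathcal T_1,\mathcal T_2\succeq0$, and $w^0=(y^0,z^0,x^0)\in\operatorname{dom}f_1\times\operatorname{dom}f_2\times\mathbb X$. For $k=0,1,\dots$:
>
> Step 1. $\bar z^k=\arg\min_z\{L_\sigma(y^k,z;x^k)+\frac12\|z-z^k\|^2_{\mathcal T_2}\}$.
>
> Step 2. $\bar x^k=x^k+\sigma(B_1y^k+B_2\bar z^k-c)$.
>
> Step 3. $\bar y^k=\arg\min_y\{L_\sigma(y,\bar z^k;\bar x^k)+\frac12\|y-y^k\|^2_{\mathcal T_1}\}$.
>
> Step 4. $w^{k+1}=(1-\rho)w^k+\rho\bar w^k$, where $\bar w^k=(\bar y^k,\bar z^k,\bar x^k)$.

The choice $\rho=2$ gives the PR splitting method with semi-proximal terms. We call it the *classical* PR splitting method if also $\sigma=1$ and $\mathcal T_1=\mathcal T_2=0$. Let $\Sigma_{f_i}\succeq0$ be self-adjoint operators such that $f_i-\frac12\|\cdot\|^2_{\Sigma_{f_i}}$ is convex. The hypotheses of [8] are as follows.

**Assumption 1.** System (2) has a solution.

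**Assumption 2.** $\Sigma_{f_i}+B_i^*B_i+\mathcal T_i\succ0$ for $i=1,2$.

Define the ergodic sequences

$$\bar w_a^k=\frac1{k+1}\sum_{t=0}^k\bar w^t,\qquad w_a^k=\frac1{k+1}\sum_{t=0}^kw^t .$$

Under these assumptions, $\{\bar w_a^k\}$ converges to a KKT point for every $\rho\in(0,2]$ [8, Corollary 1]. For $\rho=2$, one would like to add the following conclusions.

- **(P1)** The point-wise sequence $\{\bar w^k\}$ converges.
- **(P2)** The relaxed sequence $\{w^k\}$ is bounded.
- **(P3)** The second ergodic sequence $\{w_a^k\}$ converges.

All three fail in the example of [8, Appendix A], so each needs a further hypothesis. Sufficient conditions for point-wise convergence are known, typically involving strong monotonicity [13, 16, 19]. Subsequent work has also limited the ergodic *rate*: the KKT residual of averaged ADMM iterates admits no uniform $O(1/k)$ bound [9]. These results leave open whether there is a checkable condition that describes exactly when the stronger *modes* of convergence hold.

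In this paper, we prove that there is no such condition, and we locate the point at which the question becomes undecidable.

1. There is a fixed rational quadratic program (QP) $\min\{\langle a,y\rangle^2\mid By\ge0\}$ on which each of (P1)–(P3) is undecidable for the classical PR splitting method. The only input is an integer starting point (Theorem 1 and Corollary 1).
2. For the same method on linear programs (LPs), each of (P1)–(P3) is PSPACE-hard. The problem data are small half-integers, and the starting point is given in binary (Theorem 2).
3. Under Assumptions 1 and 2, with any rational penalty parameter and semi-proximal terms, failure of (P1) can be certified in finite time for all rational semialgebraic problems. If $f_1$ and $f_2$ are polyhedral, then (P1) is decidable (Theorem 3).

The hard instances satisfy Assumptions 1 and 2. Thus a single square in the objective separates decidability of (P1) from undecidability.

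Computational lower bounds are known for other optimization algorithms. Predicting the simplex method is PSPACE-complete for certain pivot rules [1, 11], and predicting online gradient descent is PSPACE-hard [7]. For general computable nonexpansive maps, fixed point iterations can have noncomputable limits [20]. Piecewise affine maps and iterated neural networks can simulate Turing machines [4, 14, 15], and the stability of saturated linear systems is undecidable [3]. Our encoding of a counter machine is a version of the one in [14].

These simulations do not directly apply to the PR splitting method. Its iteration map is nonexpansive in a Euclidean norm, and scaling a simulation down to a contraction makes every orbit converge. We therefore scale down the computation but collect its halting signal in an undamped cycle. A Hadamard matrix sends all discarded information into one direction, which reduces the objective to one square. To our knowledge, neither undecidability nor PSPACE-hardness of (P1)–(P3) has been shown before.

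Section 2 realizes absolute value iterations by the PR splitting method. Sections 3 and 4 prove the lower bounds for QPs and LPs. Section 5 proves the upper bounds, and Section 6 concludes.

**Notation.** Absolute values, positive parts $v_+$, and inequalities between vectors are taken componentwise. We write $e_i$ for a coordinate vector, $A^*$ for the transpose of $A$, $\|A\|$ for its spectral norm, and $\delta_C$ for the indicator function of $C$. For $\mathcal M\succeq0$, let $\|w\|_{\mathcal M}^2=\langle w,\mathcal Mw\rangle$. A subset of $\mathbb N=\{0,1,\dots\}$ is *recursively enumerable* (r.e.) if it is the set of inputs on which some algorithm halts. The complements of r.e. sets form the class $\Pi_1^0$. All iterations are in exact arithmetic.

## 2 The PR splitting method as an absolute value iteration

Given $W\in\mathbb R^{N\times N}$ with $\|W\|\le1$ and $b\in\mathbb R^N$, consider the convex QP

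$$\min_y\ \{\|y\|^2-\|Wy+b\|^2\mid -y\le Wy+b\le y\}.\tag{3}$$

It is an LP when $W$ is orthogonal. We write it in the form (1) with

$$f_1(y)=\|y\|^2-\|Wy+b\|^2,\quad f_2=\delta_{\mathbb R^{2N}_+},\quad B_1=\begin{pmatrix}I-W\\ I+W\end{pmatrix},\quad B_2=-I,\quad c=\begin{pmatrix}b\\-b\end{pmatrix}.\tag{4}$$

Assumption 2 holds because $B_1^*B_1=2I+2W^*W$ and $B_2^*B_2=I$. The next proposition connects (3) with the recursion

$$s^{k+1}=|Ws^k+b|,\qquad s^0\in\mathbb R_+^N.\tag{5}$$

Recursions of this kind are familiar from the modulus method for linear complementarity problems [26]. For $\eta\in\mathbb R^N$, define

$$\Lambda(\eta)=\big(|\eta|,\ (|\eta|-\eta,\ |\eta|+\eta),\ (-|\eta|-\eta,\ -|\eta|+\eta)\big)\in\mathbb W .$$

**Proposition 1.** *Let $\{s^k\}$ satisfy (5), and apply the classical PR splitting method to (4) from $w^0=(0,0,c+2(s^0,s^0))$. Then*

$$\bar y^k=s^k\quad\text{and}\quad\bar w^{k+1}=\Lambda(Ws^k+b),\qquad k\ge0 .$$

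*If $s^*=|Ws^*+b|$, then $\Lambda(Ws^*+b)$ solves (2).*

*Proof.* Put $v^k=x^k+B_1y^k-c$. Steps 1 and 2 give

$$\bar z^k=v^k_+,\qquad \bar x^k=v^k-v_+^k,\qquad \bar z^k-\bar x^k=|v^k|.$$

For any $y$, with $\eta=Wy+b$, we have $B_1y-c=(y-\eta,y+\eta)$ and $\nabla f_1(y)=2y-2W^*\eta$. Also $B_1^*(p,p')=p+p'+W^*(p'-p)$. Hence

$$\nabla f_1(y)+B_1^*(B_1y-c)=4y,$$

and Step 3 reads $4\bar y^k=B_1^*|v^k|$. Step 4 gives

$$v^{k+1}=2(\bar x^k+B_1\bar y^k-c)-v^k=2(B_1\bar y^k-c)-|v^k|.$$

Suppose that $|v^k|=2(s^k,s^k)$, as is the case for $k=0$. Then $\bar y^k=s^k$ and $v^{k+1}=2(-\eta,\eta)$ with $\eta=Ws^k+b$. In particular, $|v^{k+1}|=2(s^{k+1},s^{k+1})$. Induction proves the first assertion.

Now let $\eta=Ws^*+b$ and $(y,z,x)=\Lambda(\eta)$, so that $y=s^*$. The formulas above give $B_1y-c=z$ and $B_1^*x=-2y+2W^*\eta=-\nabla f_1(y)$. Moreover, $z\ge0$, $x\le0$, and $\langle z,x\rangle=0$. These are the conditions (2). ∎

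Both lower bounds use the following alternative.

**Lemma 1.** *In the setting of Proposition 1, the following statements hold.*

*(a) If $\sum_k\|s^k-s^*\|<\infty$ for some $s^*$, then (P1)–(P3) hold.*

*(b) Suppose that there are an even $m\ge2$, a coordinate $j$, and $\mu>0$ such that, for all large $k$, $s_j^k=\mu$ when $m\mid k$ and $s^k_j=0$ otherwise. Then (P1)–(P3) all fail, $\|w^k\|\to\infty$, and $(\bar y_a^k)_j\to\mu/m$.*

*Proof.* From $w^{k+1}=2\bar w^k-w^k$ we obtain

$$w^k=(-1)^k\Big(w^0-2\sum_{t=0}^{k-1}(-1)^t\bar w^t\Big),\qquad w_a^k=\bar w_a^k-\frac{w^{k+1}-w^0}{2(k+1)}.\tag{6}$$

In case (a), the Lipschitz continuity of $\Lambda$ gives $\sum_k\|\bar w^k-\Lambda(Ws^*+b)\|<\infty$. This proves (P1) and bounds the alternating sums in (6). Properties (P2) and (P3) follow.

In case (b), $\bar y^k_j=s_j^k$ does not converge, and its averages tend to $\mu/m$. Since $m$ is even, $\sum_{t<k}(-1)^ts_j^t=k\mu/m+O(1)$. Thus (6) gives

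$$y_j^k=(-1)^{k+1}\frac{2\mu k}m+O(1),\qquad (y_a^k)_j=\frac\mu m\big(1+(-1)^{k+1}\big)+o(1),$$

which proves the remaining claims. ∎

## 3 Undecidability for convex quadratic programming

We first express arbitrary linear maps, up to scale, through orthogonal maps. The following is a rational form of the usual orthogonal dilation.

**Lemma 2.** *Let $M\in\mathbb Q^{d\times d}$, and let $\lambda>0$ be rational with $\lambda\|M\|<1$. Then $\lambda M$ is the leading $d\times d$ block of a rational orthogonal matrix of order $6d$.*

*Proof.* The matrix $I-\lambda^2M^*M$ is rational and positive definite. It has a rational $LDL^*$ factorization, and each pivot is a sum of four rational squares by Lagrange's theorem. Hence it equals $R^*R$ for some $R\in\mathbb Q^{4d\times d}$. The matrix $V=\binom{\lambda M}{R}$ satisfies $V^*V=I$. Therefore

$$\begin{pmatrix}V&I-VV^*\\0&V^*\end{pmatrix}$$

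is orthogonal and has the required leading block. ∎

A dilation leaves unwanted values in the additional coordinates. Erasing each of them separately would add one square per coordinate to the objective of (3). To avoid this, we use the orthogonal Hadamard matrices

$$H_4=\frac12\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix},\qquad H_{4^r}=H_4^{\otimes r}.$$

For $m=4^r$, the vector $h=2^{-r}(1,\dots,1)$ is a rational unit vector, and

$$|H_me_i|=h\quad\text{for every }i.\tag{7}$$

**Lemma 3.** *Let $m=4^r\ge4$, let $O_0,\dots,O_{m-1}\in\mathbb Q^{d\times d}$ be orthogonal, and let $D=I-e_1e_1^*$. Write vectors of dimension $N=md+m$ as $s=(s_{[0]},\dots,s_{[m-1]},\gamma)$, with $s_{[i]}\in\mathbb R^d$ and $\gamma\in\mathbb R^m$. There exist $W\in\mathbb Q^{N\times N}$ and $a\in\mathbb Q^N$ with the following properties.*

*(a) $\|s\|^2-\|Ws\|^2=\langle a,s\rangle^2$ for all $s$.*

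*(b) Given $\zeta^0\ge0$, define*

$$\zeta^{k+1}=|O_{k\bmod m}D\zeta^k|,\qquad s^0=(\zeta^0,0,\dots,0),\qquad s^{k+1}=|Ws^k|.$$

*Then $s^k_{[i]}=\zeta^k$ if $i\equiv k\pmod m$, and $s^k_{[i]}=0$ otherwise. Moreover, $\|\gamma^{k+1}\|\le\|\zeta^k\|$.*

*Proof.* Index $\mathbb R^m$ by $0,\dots,m-1$. Let $g(s)\in\mathbb R^m$ collect the first coordinates of the blocks $s_{[i]}$, and put $\gamma^\perp=(I-hh^*)\gamma$. With block indices taken modulo $m$, define

$$(Ws)_{[i+1]}=O_i\big(Ds_{[i]}+\gamma_i^\perp e_1\big),$$

and let the last block of $Ws$ be $H_mg(s)$. Then

$$\|Ws\|^2=\sum_i\|Ds_{[i]}\|^2+\|\gamma^\perp\|^2+\|g(s)\|^2=\|s\|^2-\langle h,\gamma\rangle^2 .$$

This proves (a) with $a=(0,\dots,0,h)$.

We prove (b) by induction, together with the assertion that $\gamma^k$ is a multiple of $h$. If this holds at time $k$, then $(\gamma^k)^\perp=0$, so $s^{k+1}_{[i+1]}=|O_iDs^k_{[i]}|$ for every $i$. The vector $g(s^k)$ has at most one nonzero entry, equal to $\zeta_1^k\ge0$. Hence (7) gives $\gamma^{k+1}=\zeta_1^kh$. ∎

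We can now prove the main result.

**Theorem 1.** *For every r.e. set $E\subseteq\mathbb N$, there are a rational vector $a$, a rational matrix $B$, and integer vectors $x',x''$ with the following properties. The problem*

$$\min_{y,z}\ \{\langle a,y\rangle^2+\delta_{\{z\ge0\}}(z)\mid By-z=0\}\tag{8}$$

*satisfies Assumptions 1 and 2. For $n\in\mathbb N$, the classical PR splitting method started at $(0,0,x'+nx'')$ satisfies all of (P1)–(P3) if $n\notin E$, and none of them if $n\in E$.*

*Proof.* **Step 1: a counter machine.** A counter machine has counters $\kappa\in\mathbb N^\nu$ and instructions $1,\dots,\ell$, of which $\ell$ means "halt". Each instruction $i<\ell$ refers to a counter $j(i)$ and has one of two types.

- An *increment* adds one to $\kappa_{j(i)}$ and goes to an instruction $i'$.
- A *test* goes to $i''$ if $\kappa_{j(i)}=0$. Otherwise it subtracts one from $\kappa_{j(i)}$ and goes to $i'$.

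By [18], there is such a machine, with $\ell\ge2$, that halts from instruction $1$ and counters $(n,0,\dots,0)$ exactly when $n\in E$.

Represent the current instruction $i$ by $q=e_i\in\mathbb R^\ell$. For every test $i$, put

$$\omega_i=|q_i-\kappa_{j(i)}|,\qquad \pi_i=\tfrac12(q_i-\kappa_{j(i)}+\omega_i).$$

Then $\pi_i=1$ if $i$ is the current instruction and its counter is zero, and $\pi_i=0$ otherwise. One step of the machine is therefore

$$\begin{aligned}q^+&=\sum_{\text{increments }i}q_ie_{i'}+\sum_{\text{tests }i}\big((q_i-\pi_i)e_{i'}+\pi_ie_{i''}\big),\\ \kappa^+&=\kappa+\sum_{\text{increments }i}q_ie_{j(i)}-\sum_{\text{tests }i}(q_i-\pi_i)e_{j(i)}.\end{aligned}\tag{9}$$

The right-hand sides are linear in $(q,\kappa,\omega)\in\mathbb R^{d_0}$. Define rational linear maps on this space by

$$M_1(q,\kappa,\omega)=\big(q,\kappa,(q_i-\kappa_{j(i)})_{\text{tests }i}\big),\qquad M_2(q,\kappa,\omega)=(q^+,\kappa^+,0).$$

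The positively homogeneous map $S(\theta)=\big|M_2|M_1\theta|\big|$ sends each nonhalting configuration $(q,\kappa,0)$ to its successor. It also fixes every $(0,\kappa,0)$ with $\kappa\ge0$.

**Step 2: one round of orthogonal layers.** Choose a rational $\lambda\in(0,1)$ with $\lambda\|M_1\|<1$ and $\lambda\|M_2\|<1$. Let $d=6d_0+2$. The first coordinate of $\mathbb R^d$ is called the *bin*. The others consist of $d_0$ data coordinates, $5d_0$ auxiliary coordinates, and an output coordinate $\mathsf o$.

A layer $\zeta\mapsto|OD\zeta|$ empties the bin, applies an orthogonal matrix $O$, and takes absolute values. One round consists of the following layers, where each $O$ is the identity on the coordinates not mentioned.

1. Apply the dilation of $\lambda M_1$ from Lemma 2 to the data and auxiliary coordinates.
2. Swap each auxiliary coordinate in turn with the bin, using one layer per swap.
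3. Repeat 1 and 2 with $M_2$ in place of $M_1$.
4. In each of two consecutive layers, apply $H_4$ to $\mathsf o$, the data coordinate $q_\ell$, and two auxiliary coordinates, in this order.
5. Append layers with $O=I$ until the number $m$ of layers is a power of $4$.

Suppose that a round starts from a nonnegative vector with data $\theta$ and zero auxiliary coordinates. Items 1–3 replace the data by $\lambda^2S(\theta)$, restore the auxiliary coordinates to zero, and leave $\mathsf o$ unchanged. If at most one of $\mathsf o$ and $q_\ell$ is then nonzero, item 4 acts as

$$(\mathsf o,q_\ell,0,0)\ \longmapsto\ \tfrac12(\mathsf o+q_\ell)(1,1,1,1)\ \longmapsto\ (\mathsf o+q_\ell,0,0,0).\tag{10}$$

The bin is empty at the end of the round.

Let $\theta(t)$ be the configuration of the machine after $t$ steps on input $n$. Let $\zeta^0$ have data $\theta(0)=(e_1,ne_1,0)$ and all other coordinates zero. Induction on $t$ gives the following description of $\zeta^{mt}$.

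- If the machine has not reached instruction $\ell$ within $t$ steps, the data are $\lambda^{2t}\theta(t)$ and all other coordinates vanish.
- If it reaches $\ell$ at step $T$ with counters $\kappa(T)$, then (10) transfers $q_\ell=\lambda^{2T}$ to $\mathsf o$. For all $t\ge T$, the data are $\lambda^{2t}(0,\kappa(T),0)$ and $\mathsf o=\lambda^{2T}$.

The condition for (10) holds in every round: $\mathsf o=0$ until the transfer, and $q=0$ after it.

**Step 3: the QP.** Apply Lemma 3 to these layers and take $b=0$ in (4). By Lemma 3(a), $\|W\|\le1$ and the problem has the form (8). The origin is a KKT point. The starting point in Proposition 1 has the form $(0,0,x'+nx'')$ with fixed integer vectors $x',x''$.

If $n\notin E$, then $\|\zeta^{mt}\|\le\lambda^{2t}(1+n+t)$ for all $t$. No layer increases the norm. Hence Lemma 3(b) gives $\sum_k\|s^k\|<\infty$, and Lemma 1(a) applies.

If $n\in E$, consider the coordinate $\mathsf o$ of the block $s^k_{[0]}$. For large $k$, it equals $\lambda^{2T}$ when $m\mid k$ and zero otherwise. Since $m$ is even, Lemma 1(b) applies. ∎

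Taking $E$ to be the halting set gives the following consequence.

**Corollary 1.** *There is a fixed rational problem (8) with the following property. For each of (P1), (P2), and (P3), the set of integer starting points from which the classical PR splitting method has that property is $\Pi_1^0$-hard. In particular, it is neither decidable nor r.e.*

**Remark 1.** The failure of recursive enumerability also limits sufficient conditions. Consider any sound criterion for (P1) whose hypotheses have finite certificates that an algorithm can check. Enumerating the certificates shows that the criterion covers an r.e. set of starting points. It therefore misses a convergent run on this one QP.

**Remark 2.** If the machine halts after $T$ steps, the surviving oscillation has size $\lambda^{2T}$. Theorem 1 thus concerns exact convergence and makes no claim about convergence to a fixed tolerance. However small the oscillation is, the relaxed iterates accumulate it and satisfy $\|w^k\|\to\infty$.

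## 4 PSPACE-hardness for linear programming

When $W$ is orthogonal, the damping used in Section 3 is unavailable. We replace it by a finite supply of units stored in the starting point. The computation consumes these units and leaves only its answer.

We reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula [23]

$$\Psi=Q_n\xi_n\cdots Q_1\xi_1\ \phi(\xi_1,\dots,\xi_n),$$

where $\phi$ is in conjunctive normal form. The construction uses three known ideas: cycles of prime lengths as a clock [23], computation driven by an exponentially long clock [6], and comparator gates [17].

Let $p_1,\dots,p_n$ be the first $n$ primes and $P=p_1\cdots p_n\ge2^n$. For $0\le r<p_i$, let $\chi_{i,r}(t)$ be $1$ if $t\equiv r\pmod{p_i}$ and $0$ otherwise. For $0\le t<2^n$, let $\phi(t)$ be the value of $\phi$ at the binary digits of $t$, with $\xi_1$ least significant. For such $t$ and $1\le j\le n$, define Boolean functions by

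$$\alpha_j(t)=1\iff t+1\equiv2^{j-1}\pmod{2^j},\qquad \beta_j(t)=1\iff 2^j\mid t+1 .$$

Set $\phi,\alpha_j,\beta_j$ to zero for $2^n\le t<P$, and extend them with period $P$. The next lemma is proved in Appendix A.

**Lemma 4.** *Each of $\phi,\alpha_j,\beta_j$ and their negations is represented, for all $t\in\mathbb N$, by a formula in the variables $\chi_{i,r}(t)$ that uses only $\wedge$ and $\vee$ and has no constants. These formulas can be constructed from $\Psi$ in polynomial time.*

**Theorem 2.** *Given $\Psi$, one can construct in polynomial time an LP of the form (3)–(4), with $W$ orthogonal, and a rational starting point written in binary, such that:*

*(a) Assumptions 1 and 2 hold, and the entries of $B_1$, $c$, and the cost vector are integer multiples of $\frac12$ in $[-2,2]$;*

*(b) the classical PR splitting method satisfies all of (P1)–(P3) if $\Psi$ is false, and none of them if $\Psi$ is true;*

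*(c) a specified coordinate of $\lim_k\bar y_a^k$ is zero if $\Psi$ is false, and at least $1/N$ if $\Psi$ is true.*

*Consequently, deciding any one of (P1)–(P3) is PSPACE-hard for LPs.*

*Proof.* **Step 1: elementary operations.** We use clock registers, which hold nonnegative integers, and Boolean registers. There are three operations.

- *Read* acts on a clock register holding $\kappa$ and a Boolean register holding $0$. It produces $(\kappa-1,1)$ if $\kappa\ge1$, and $(0,0)$ if $\kappa=0$.
- *Sort* replaces two Boolean values by their maximum and minimum.
- *Clear* replaces a Boolean value by $0$.

Store each register in two equal coordinates. In this proof, a layer is a map $\zeta\mapsto|O\zeta+b'|$ with $O$ orthogonal. Clear is performed by the two layers $\zeta_i\mapsto\big||\zeta_i-\frac12|-\frac12\big|$, applied to both coordinates. For the other operations, use the two-layer map

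$$G_\tau(\zeta)=\Big|H_4\big(|H_4\zeta-\tau e_3|-\tau e_3\big)\Big|$$

on the four coordinates involved. Since $H_4(\kappa,\kappa,\kappa',\kappa')=(\kappa+\kappa',0,\kappa-\kappa',0)$, the map $G_0$ performs Sort. Also $G_1(0)=0$, and for $\kappa\ge1$,

$$G_1(\kappa,\kappa,0,0)=|H_4(\kappa,0,\kappa-2,0)|=(\kappa-1,\kappa-1,1,1).$$

Thus $G_1$ performs Read. All other coordinates are nonnegative and remain unchanged. A permutation of registers is a single layer.

**Step 2: the program.** The clock registers are indexed by $(i,r)$ with $0\le r<p_i$. Those with a common $i$ form a *ring*. Initially each register $(i,0)$ holds an integer $K$, chosen below, and every other register is zero. At the end of each round, the content of $(i,r)$ moves to $(i,r+1\bmod p_i)$. Hence a Read of $(i,r)$ in round $t=0,1,\dots$ returns $\chi_{i,r}(t)$ while ring $i$ is nonempty, and returns $0$ afterwards.

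A Sort followed by a Clear performs either $\mathsf a\leftarrow\mathsf a\vee\mathsf e$ or $\mathsf a\leftarrow\mathsf a\wedge\mathsf e$, leaving $\mathsf e=0$. With one Read per leaf, we can therefore evaluate any formula of Lemma 4 into an empty register and leave all temporary registers empty.

For such a formula $\psi$ and an empty register $\mathsf e$, define $\operatorname{Split}(\psi;\mathsf a,\mathsf e)$ as follows. Evaluate $\psi$ into $\mathsf e$, and Sort to obtain $(\mathsf a\vee\psi,\mathsf a\wedge\psi)$. Then evaluate the formula for $\neg\psi$ into a temporary register $\mathsf e'$, and perform $\mathsf a\leftarrow\mathsf a\wedge\mathsf e'$. If all Reads return the values $\chi_{i,r}(t)$, the result is

$$(\mathsf a,\mathsf e)\leftarrow(\mathsf a\wedge\neg\psi,\ \mathsf a\wedge\psi).$$

If the clock is empty, the result is $(0,0)$.

Let $\circ_j$ be $\vee$ when $Q_j=\exists$, and $\wedge$ when $Q_j=\forall$. One round acts on Boolean registers $\mathsf a,\mathsf e,\mathsf g_1,\dots,\mathsf g_n,\mathsf o$ as follows.

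1. Evaluate $\phi$ into $\mathsf a$.
2. For $j=1,\dots,n$, perform stage $j$:
$$\operatorname{Split}(\alpha_j;\mathsf a,\mathsf e);\quad \mathsf g_j\leftarrow\mathsf g_j\vee\mathsf e;\quad \operatorname{Split}(\beta_j;\mathsf g_j,\mathsf e);\quad \mathsf a\leftarrow\mathsf a\circ_j\mathsf e .$$
3. Perform $\mathsf o\leftarrow\mathsf o\vee\mathsf a$, which empties $\mathsf a$.
4. Read each clock register once and Clear the result. Then rotate the rings.

Every register used as the target of a Read is empty at that moment, whatever the earlier Reads returned. Let $R$ be the number of Reads per round, and set $K=2^nR$.

**Step 3: correctness.** First consider the *ideal run*, in which every Read of $(i,r)$ in round $t$ returns $\chi_{i,r}(t)$. For $t<2^n$ with $2^j\mid t+1$, let $V_j(t)$ be the value of $Q_j\xi_j\cdots Q_1\xi_1\,\phi$ when $\xi_{j+1},\dots,\xi_n$ are the corresponding digits of $t$. Then $V_0(t)=\phi(t)$ and

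$$V_j(t)=V_{j-1}(t-2^{j-1})\circ_jV_{j-1}(t).$$

We claim that after stage $j$ of a round $t<2^n$, the register $\mathsf a$ holds $V_j(t)$ if $2^j\mid t+1$, and $0$ otherwise. Item 1 gives the case $j=0$.

For the induction step, divide the rounds into consecutive blocks of length $2^j$, and consider a block that starts with $\mathsf g_j=0$. In the round with $\alpha_j=1$, stage $j$ moves the value of $V_{j-1}$ from $\mathsf a$ to $\mathsf g_j$ and leaves $\mathsf a=0$. In the last round, where $\beta_j=1$, it empties $\mathsf g_j$ and combines the stored value with $\mathsf a$, producing $V_j(t)$. In all other rounds, $\mathsf a$ enters and leaves the stage as $0$, and $\mathsf g_j$ is unchanged. This proves the claim.

All $\mathsf g_j$ vanish after round $2^n-1$, and the rounds $2^n\le t<P$ leave the Boolean registers unchanged. The computation then repeats. Therefore $\mathsf o$ stays $0$ forever if $\Psi$ is false, and becomes $1$ in round $2^n-1$ if $\Psi$ is true.

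By the choice of $K$, the actual run agrees with the ideal run for the first $2^n$ rounds. Afterwards each Read returns at most its ideal value. Sort and Clear are monotone, so each Boolean register is always at most its ideal value. Moreover, $\mathsf o$ never decreases. Hence $\mathsf o$ eventually equals the truth value of $\Psi$ in the actual run as well.

By item 4, the clock is empty after at most $K$ rounds. A round with an empty clock preserves $\mathsf o$ and sets every other register to zero. In particular, a round fixes the zero state.

**Step 4: the LP.** List the layers of one round as $\zeta\mapsto|O_i\zeta+b_i|$, $0\le i<m$. Append an identity layer if necessary so that $m$ is even. Define

$$(Ws+b)_{[i+1]}=O_is_{[i]}+b_i,$$

with block indices modulo $m$. The matrix $W$ is orthogonal. Let $s^*_{[i]}$ be the image of zero under the first $i$ layers. Since a round fixes zero, $s^*=|Ws^*+b|$. Proposition 1 then gives Assumption 1.

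The matrix $W$ has zero diagonal, and the entries of $W$, $b$, and $W^*b$ lie in $\{0,\pm\frac12,\pm1\}$. The cost vector is $-2W^*b$, so (a) follows.

Let $s^0$ agree with $s^*$ except in block $0$, which holds the initial state of the program. At time $k$, block $k\bmod m$ holds the program state after $k$ layers, and the other blocks agree with $s^*$.

If $\Psi$ is false, then $s^k=s^*$ for all large $k$. If $\Psi$ is true, a coordinate representing $\mathsf o$ in block $0$ eventually equals $1$ when $m\mid k$ and $0$ otherwise. Since $s^*_{[0]}=0$ and $m\le N$, Lemma 1 proves (b) and (c).

The program has polynomial size because $p_n=O(n^2)$, and $K$ has polynomially many digits. The final assertion follows because PSPACE is closed under complementation. ∎

**Remark 3.** For these LPs, $B_1^*B_1=4I$. The linearizing term $\mathcal T_1=\sigma(\|B_1\|^2I-B_1^*B_1)$ used in the experiments of [8] is therefore zero. Theorem 2 also applies to that method with $\sigma=1$ and no restarts.

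## 5 Certificates of divergence and decidability for linear programming

We now allow arbitrary $\sigma>0$ and semi-proximal terms. Suppose that Assumptions 1 and 2 hold, and define

$$\mathcal Tw=\begin{pmatrix}\partial f_1(y)+B_1^*x\\ \partial f_2(z)+B_2^*x\\ c-B_1y-B_2z\end{pmatrix},\qquad \mathcal M=\begin{pmatrix}\sigma B_1^*B_1+\mathcal T_1&0&B_1^*\\0&\mathcal T_2&0\\B_1&0&\sigma^{-1}I\end{pmatrix}\succeq0 .$$

We use a result of Sun et al. [24], restated in [8, Proposition 2]. It says that $(\mathcal M+\mathcal T)^{-1}$ is defined, single-valued, and Lipschitz continuous on the range of $\mathcal M$, and that $\bar w^k=(\mathcal M+\mathcal T)^{-1}\mathcal Mw^k$.

Put $\mathcal C=\mathcal M^{1/2}$, which has the same range as $\mathcal M$, and define

$$J=(\mathcal M+\mathcal T)^{-1}\mathcal C,\qquad F=2\mathcal CJ-I,\qquad u^k=\mathcal Cw^k .$$

For $\rho=2$, we have $\bar w^k=Ju^k$ and $u^{k+1}=Fu^k$. The vector $t(u)=\mathcal Cu-\mathcal MJu$ belongs to $\mathcal T(Ju)$, and expanding the squares gives

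$$\|u-u'\|^2-\|Fu-Fu'\|^2=4\langle Ju-Ju',\,t(u)-t(u')\rangle\ge0 .\tag{11}$$

Thus $F$ is nonexpansive. It fixes $\mathcal Cw^*$ for each KKT point $w^*$, so $\{u^k\}$ is bounded.

The next lemma combines the classical description of limit sets of nonexpansive dynamics (cf. [10]) with the fact that orbits of compact linear groups are algebraic.

**Lemma 5.** *The set $\Omega$ of cluster points of $\{u^k\}$ is nonempty and compact, $F(\Omega)=\Omega$, and $\operatorname{dist}(u^k,\Omega)\to0$. The forward orbit of every point of $\Omega$ is dense in $\Omega$. Moreover, $\Omega$ is the zero set of a real polynomial.*

*Proof.* The first sentence follows from the boundedness of $\{u^k\}$ and the continuity of $F$. Given $p,p'\in\Omega$ and $\varepsilon>0$, choose $k<k'$ with $\|u^k-p\|<\varepsilon$ and $\|u^{k'}-p'\|<\varepsilon$. Then $\|F^{k'-k}p-p'\|<2\varepsilon$, which proves density.

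Translate the space so that $F$ fixes $0$. The norms $\|u^k\|$ are then nonincreasing, so $\Omega$ lies on a sphere about $0$. A nonexpansive surjection of a compact metric space is an isometry [5, Section 1.6]. Hence $F$ preserves inner products on $\Omega$ and agrees there with an orthogonal matrix $U$. Let $G$ be the closure of the group generated by $U$. Invariance and density show that $\Omega$ is a single orbit of the compact group $G$.

If $p\notin\Omega$, then $Gp$ and $\Omega$ are disjoint compact sets. By the Weierstrass approximation theorem, some polynomial is below $1/3$ on $\Omega$ and above $2/3$ on $Gp$. Average it over $G$ and subtract the constant value of the average on $\Omega$. The resulting polynomial vanishes on $\Omega$ but not at $p$.

By Hilbert's basis theorem, finitely many such polynomials have common zero set $\Omega$. The sum of their squares is the required polynomial. ∎

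Call an instance *rational semialgebraic* if $B_1,B_2,c,\sigma,\mathcal T_1,\mathcal T_2,w^0$ are rational and the epigraphs of $f_1,f_2$ are given by finite Boolean combinations of polynomial inequalities with rational coefficients. This includes rational linear, quadratic, and semidefinite programs. We use invariant sets as certificates, as is done for linear dynamics in [12].

**Theorem 3.** *Consider Algorithm 1 with $\rho=2$ on rational semialgebraic instances satisfying Assumptions 1 and 2.*

*(a) There is an algorithm that, given such an instance, halts if and only if (P1) fails.*

*(b) If $f_1$ and $f_2$ are polyhedral, then (P1) holds if and only if $\bar w^{k+1}=\bar w^k$ for some $k$. Property (P1) is decidable on these instances.*

*Proof.* (a) For $K\ge1$, put

$$\Delta_K(u)=\sum_{j=1}^K\|JF^ju-Ju\|^2 .$$

Let $\Theta_K$ be the following statement: there exist a real polynomial $\varphi$ of degree at most $K$ and numbers $\varepsilon,\delta>0$ such that the set

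$$V=\{u\mid\|u-p\|\le\varepsilon\text{ for some }p\text{ with }\varphi(p)=0\}$$

satisfies

$$u^K\in V,\qquad F(V)\subseteq V,\qquad \Delta_K\ge\delta\ \text{ on }V.\tag{12}$$

The matrix $\mathcal C$ and the graphs of $\mathcal T$, $J$, and $F$ have first-order definitions over the ordered field of real numbers, and these can be computed from the data. The polynomial $\varphi$ has finitely many coefficients. Thus $\Theta_K$ is a first-order sentence with rational coefficients, and its truth is decidable by Tarski's theorem [25]. The algorithm tests $\Theta_1,\Theta_2,\dots$ and halts at the first true sentence.

If $\Theta_K$ holds, then $u^k\in V$ for all $k\ge K$. Hence $\sum_{j=1}^K\|\bar w^{k+j}-\bar w^k\|^2\ge\delta$ for all $k\ge K$, and (P1) fails.

Conversely, suppose that $\{Ju^k\}$ does not converge. Then $J$ is not constant on $\Omega$. By the density assertion of Lemma 5, for each $p\in\Omega$ there is a $j\ge1$ with $JF^jp\ne Jp$. Compactness and continuity give $K_0$ and $\varepsilon,\delta>0$ such that $\Delta_{K_0}\ge\delta$ on the closed $\varepsilon$-neighborhood $V$ of $\Omega$.

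This neighborhood is invariant because $F$ is nonexpansive and $F(\Omega)=\Omega$. It contains $u^K$ for all large $K$. Taking $\varphi$ from Lemma 5, we conclude that $\Theta_K$ holds for all large $K$.

(b) Let $f$ be polyhedral and $g'\in\partial f(y')$. For $y$ near $y'$, every affine piece and every domain constraint active at $y$ is active at $y'$. Hence $\partial f(y)\subseteq\partial f(y')$. The conjugate $f^*$ is also polyhedral [22, Theorem 19.2], so $\partial f^*(g)\subseteq\partial f^*(g')$ for $g$ near $g'$.

Consequently, if $(y,g)$ lies in the graph of $\partial f$ and is close enough to $(y',g')$, then both $g$ and $g'$ are subgradients at both $y$ and $y'$. It follows that

$$\langle g,y-y'\rangle=f(y)-f(y')=\langle g',y-y'\rangle .$$

In the inner product in (11), the terms involving $B_1$ and $B_2$ cancel. What remains is one term of the form $\langle y-y',g-g'\rangle$ for each of $f_1$ and $f_2$. The points and subgradients in these terms depend continuously on $u$. Hence, for each fixed $u'$,

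$$\|Fu-Fu'\|=\|u-u'\|\quad\text{for all }u\text{ sufficiently close to }u'.\tag{13}$$

Suppose that (P1) holds. Then

$$u^{k+2}-u^k=2\mathcal C(\bar w^{k+1}-\bar w^k)\to0 .\tag{14}$$

A cluster point $p$ of $\{u^{2k}\}$ therefore satisfies $F^2p=p$, and nonexpansiveness gives $u^{2k}\to p$. Applying (13) at $p$ and at $Fp$ shows that $\|u^{2k}-p\|$ is eventually constant, and thus eventually zero. The convergent sequence $\{\bar w^k\}$ is then eventually periodic, so it is eventually constant.

Conversely, if $\bar w^{k+1}=\bar w^k$, the identity in (14) gives $u^{k+2}=u^k$. Hence $\{\bar w^t\}_{t\ge k}$ is constant.

For each $k$, the equality $\bar w^{k+1}=\bar w^k$ is decidable by Tarski's theorem. Search for such a $k$ in parallel with the algorithm of part (a). Exactly one of the two searches halts, and this decides (P1). ∎

Theorems 1 and 3 together describe exactly which patterns of divergence can occur.

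**Corollary 2.** *For $E\subseteq\mathbb N$, the following statements are equivalent.*

*(a) $E$ is r.e.*

*(b) There are a rational semialgebraic problem and rational parameters satisfying Assumptions 1 and 2, and rational starting points $(y^0,z^0,x'+nx'')$, $n\in\mathbb N$, such that (P1) fails for the PR splitting method exactly when $n\in E$.*

*(c) Statement (b) holds with a problem of the form (8) and the classical PR splitting method.*

*In particular, (P1) is $\Pi_1^0$-complete for the fixed QP of Corollary 1.*

*Proof.* Theorem 1 gives (a)⇒(c), the implication (c)⇒(b) is immediate, and Theorem 3(a) gives (b)⇒(a). The last assertion combines Corollary 1 with Theorem 3(a). ∎

**Remark 4.** The QP (8) is easy for every $\rho<2$. The graph of $I-F$ is a finite union of polyhedral cones. Robinson's theorem on the upper Lipschitz continuity of polyhedral multifunctions [21] and homogeneity give a constant $L\ge1$ with

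$$\operatorname{dist}(u,\operatorname{Fix}F)\le L\|u-Fu\|\qquad\text{for all }u.$$

For $\rho\in(0,2)$, Algorithm 1 gives $u^{k+1}=(1-\frac\rho2)u^k+\frac\rho2Fu^k$, and hence

$$\operatorname{dist}^2(u^{k+1},\operatorname{Fix}F)\le\Big(1-\frac{\rho(2-\rho)}{4L^2}\Big)\operatorname{dist}^2(u^k,\operatorname{Fix}F).$$

In particular, the Douglas-Rachford splitting method ($\rho=1$) converges linearly on this QP, at a rate independent of the starting point.

## 6 Conclusion

The ergodic convergence theorem of [8] cannot be supplemented by an algorithmic characterization of point-wise convergence, of boundedness of the relaxed iterates, or of convergence of their averages. All three properties are undecidable for the classical PR splitting method on one fixed QP whose objective is a single square. For point-wise convergence, general rational semialgebraic data do not raise the degree of undecidability, while rational LPs are decidable and PSPACE-hard.

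Our decision procedure for LPs comes with no explicit bound on its running time, and we do not know whether (P1) belongs to PSPACE for LPs. The decidability of (P2) and (P3) for LPs also remains open.

## Appendix A. Monotone formulas for the clock

We prove Lemma 4 by Chinese remaindering in logarithmic depth, as in [2].

Let $A_{i,r}\in[0,P)$ be the integer congruent to $r$ modulo $p_i$ and to $0$ modulo the other primes. These integers can be computed in polynomial time. Each binary digit of $A_{i,\,t\bmod p_i}$ is a disjunction, possibly empty, of the variables $\chi_{i,r}(t)$. The sum

$$A(t)=\sum_{i=1}^nA_{i,\,t\bmod p_i}$$

lies in $[0,nP)$ and is congruent to $t$ modulo $P$. Thus $t\bmod P$ is the unique number among $A(t),A(t)-P,\dots,A(t)-(n-1)P$ that lies in $[0,P)$.

Addition of polynomially many integers of polynomial length, subtraction, and comparison have Boolean circuits of fan-in two and logarithmic depth that can be constructed in polynomial time [27, Chapter 1]. Computing the $n$ candidates in parallel and selecting the one in $[0,P)$ gives such circuits for the digits of $t\bmod P$.

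Each of $\phi,\alpha_j,\beta_j$ is a conjunction of polynomially many clauses in these digits. Hence these functions and their negations have circuits of depth logarithmic in the size of $\Psi$. Unfolding the circuits gives formulas of polynomial size.

Finally, push all negations to the leaves by De Morgan's laws. Since $p_1=2$, we can then substitute

$$\neg\chi_{i,r}=\bigvee_{r'\ne r}\chi_{i,r'},\qquad 0=\chi_{1,0}\wedge\chi_{1,1},\qquad 1=\chi_{1,0}\vee\chi_{1,1}.$$

The resulting formulas have the required form, and every step takes polynomial time. ∎
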